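# The Price of Probabilistic Values: Feature Ranking on Random Deep Decision Trees and Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic values, such as the Shapley and Banzhaf values, are known to rank features poorly on specially constructed games. We show that they also fail on random ones, and we determine how much is lost. Draw a complete Boolean decision tree of depth $D$ uniformly at random, over $N$ uniform binary features, with $D\to\infty$ and $D\ll N\le\mathrm{poly}(D)$. Rank the features by the signed scores of any fixed probabilistic value. With high probability, no subset of the top 99% moves the expected prediction away from $1/2$ by more than $o(1)$. The insertion-minus-deletion score therefore tends to $0$, the mean score of a random ranking. Yet if $N\gg D^2$, an $O(N)$-time algorithm finds a ranking whose score tends to the maximum of $1$. For the Gaussian limit of an infinite forest of such trees, we determine the optimal expected score asymptotically. A constant number of gradient evaluations attains any fixed fraction of it below one. Every probabilistic value attains asymptotically at most half, and the Shapley value attains exactly half. Finally, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method beats a random ranking by a constant on all trees that admit nearly perfect rankings.

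## 1 Introduction

Decision trees are among the few widely used models whose Shapley values can be computed exactly (Lundberg et al., 2020; Yu et al., 2022). The same holds for the whole family of probabilistic values (Weber, 1988). These scores are often used to rank features, and the rankings are then judged by the insertion and deletion metrics (Petsiuk et al., 2018).

Several results warn against this practice. The Shapley ordering need not optimize these metrics (Hama et al., 2023), and it can favor irrelevant features (Huang & Marques-Silva, 2024). Linear attribution methods also have large null spaces, so they cannot distinguish certain models or games (Bilodeau et al., 2024; Wang et al., 2024; Li et al., 2026b; Fried, 2026).

Closest to our work, Li et al. (2026a) use such a null space to argue that probabilistic values are unreliable for ranking. They propose TreeGrad-Ranker, which aggregates gradients of the multilinear extension, and they report better insertion and deletion curves on decision trees. Møller et al. (2026) optimize these curves for neural networks.

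The negative results above establish that bad games exist. They do not measure how often probabilistic values rank badly, and the proposed rankers carry no optimality guarantee. So how far from optimal are probabilistic values on a *typical* tree, and can the gap be closed efficiently?

We answer both questions for random complete trees of depth $D\to\infty$ over $N\gg D$ uniform binary features. On the negative side:

- If $N\le\mathrm{poly}(D)$, every fixed probabilistic value is asymptotically no better than a random ranking on **almost all** trees. If the tree has a signal of bounded depth above its noisy leaves, the ranking is credited for that signal alone (Theorem 1).
- Dropping linearity does not by itself help. In the same range, the gradient-ascent version of TreeGrad-Ranker with a polynomial step budget also fails on almost all trees (Corollary 1).

Our algorithmic results are as follows:

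- If $N\gg D^2$, Path-Ranker (Algorithm 1) is asymptotically perfect on both metrics and runs in $O(N)$ time (Theorem 2). For $D^2\ll N\le\mathrm{poly}(D)$, its gap to probabilistic values is thus as large as a gap to random ranking can be.
- Such a guarantee cannot extend to all trees unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even on average over instances (Theorem 3).
- For the Gaussian limit of an infinite forest, Peel-Ranker (Algorithm 2) attains a $1-\varepsilon$ fraction of the optimal expected score with $O_\varepsilon(1)$ gradients. The best probabilistic value attains asymptotically **exactly one half** (Theorem 4).

To our knowledge, these are the first sharp average-case comparisons between probabilistic values and optimal rankings. They are asymptotic statements about random models, and we make no claim about trees trained on a particular dataset.

## 2 Background

**Notation.** Let $[N]=\{1,\dots,N\}$. For a tree $f:\{0,1\}^N\to[0,1]$ and an instance $\mathbf x$, let $f_{\mathbf x}(S)$ be the expected prediction when the features in $S$ are fixed to their values in $\mathbf x$ and the others are uniform. No feature is tested twice on a path. Hence $f_{\mathbf x}$ is also the path-dependent game of Lundberg et al. (2020), with all edge weights equal to $1/2$.

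We address nodes by binary words. The children of $w$ are $w0$ and $w1$, and $\mathbf x$ is sent to $w0$. We write $|w|$ for the depth of $w$, $\|w\|$ for its number of ones, and $l_w$ for its feature. The label of a leaf $v$ is $\varrho_v$.

The *$S$-walk* starts at the root. At a node $w$, it moves to $w0$ if $l_w\in S$, and to a uniformly random child otherwise. If $q_S$ is the distribution of its final leaf, then
$$f_{\mathbf x}(S)=\sum_v q_S(v)\,\varrho_v .$$

### 2.1 Probabilistic Values and Rankings

A probabilistic value assigns to a game $U$ the scores
$$\phi_i=\sum_{S\subseteq[N]\setminus i}\omega_{|S|+1}\,[U(S\cup i)-U(S)],\qquad \omega\ge0,\qquad \sum_{k=1}^N\binom{N-1}{k-1}\omega_k=1 .$$
It ranks features by decreasing signed score, and ties are broken by a fixed order. For a ranking $\pi$, let $S_k^+$ and $S_k^-$ be its first $k$ and last $k$ features. Following Li et al. (2026a), define
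$$\mathrm{Ins}(\pi;U)=\frac1N\sum_{k=1}^NU(S_k^+),\qquad \mathrm{Del}(\pi;U)=\frac1N\sum_{k=1}^NU(S_k^-),\qquad \mathrm{Score}=\mathrm{Ins}-\mathrm{Del}.$$
Reversing a ranking negates its score, so a uniformly random ranking has expected score $0$. For a game with values in $[0,1]$, the score is at most $1$.

We write $\overline U$ for the multilinear extension of $U$. On trees with $L$ leaves in total, TreeGrad computes its gradient in $O(L)$ time (Li et al., 2026a).

TreeGrad-Ranker with gradient ascent starts at $\mathbf z=\frac12\mathbf 1$. It takes $T$ steps with learning rate $\gamma$ along
$$\mathbf g(\mathbf z)=\tfrac12\big(\nabla\overline U(\mathbf z)+\nabla\overline U(\mathbf 1-\mathbf z)\big),$$
projecting onto $[0,1]^N$ after each step. It then ranks the features by the average $\boldsymbol\zeta$ of these $T$ vectors.

### 2.2 Random Trees

Fix an integer $h\ge0$ and a number $\eta\in(0,\frac12]$. A *noisy tree* is a complete tree of depth $D$ generated as follows.

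- From the root downwards, each internal node independently draws a uniform feature among those not used by its ancestors.
- The labels $\varrho_v\sim\mathrm{Bernoulli}(p_v)$ are independent of each other and of the features. Each $p_v$ lies in $[\eta,1-\eta]$ and depends only on the first $h$ letters of $v$.

This is an idealization of an overgrown tree, whose first $h$ levels carry a signal and whose other levels fit noise. We write $f^*_{\mathbf x}$ for the game of the *pruned tree*, in which each $\varrho_v$ is replaced by $p_v$.

The case $p_v\equiv\frac12$ is the *uniform tree*. For every $\mathbf x$, it is the uniform distribution over complete Boolean trees without repeated tests. Jackson & Servedio (2005) study this distribution in the context of learning.

Throughout, $D\to\infty$ and $N/D\to\infty$. "With high probability" means with probability $1-o(1)$.

## 3 How Often Do Probabilistic Values Fail?

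**Theorem 1.** *Fix $c>1$ and $\varepsilon\in(0,1)$, and suppose $N\le D^c$. Let $\pi$ be the ranking induced on a noisy tree by a probabilistic value, and let $k=\lfloor(1-\varepsilon)N\rfloor$. Then*
$$\max_{S\subseteq S_k^+\ \text{or}\ S\subseteq S_k^-}\big|f_{\mathbf x}(S)-f^*_{\mathbf x}(S)\big|\longrightarrow0\quad\text{in probability}.$$
*The convergence is uniform over weights $\omega$ chosen independently of the tree. Consequently, $\mathrm{Score}(\pi;f_{\mathbf x})-\mathrm{Score}(\pi;f_{\mathbf x}^*)\to0$ in probability. On the uniform tree, both $\mathrm{Ins}$ and $\mathrm{Del}$ tend to $\frac12$.*

The $D=o(N)$ features on the decision path determine $f(\mathbf x)$. Nevertheless, on the uniform tree, every subset of the top 99% of the ranking leaves the prediction close to a coin toss. By a union bound, it does not help to select the best of a fixed number of probabilistic values for each instance.

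**Why does the failure occur?** A probabilistic value scores the nodes of the tree and then adds up the scores of nodes that share a feature.

**Lemma 1.** *There are numbers $a_0\ge\dots\ge a_{D-1}\ge0$, depending only on $\omega$, $N$ and $D$, such that*
$$\phi_i=\sum_{w:\,l_w=i}A_w,\qquad A_w=\sum_{y\in\{0,1\}^{D-|w|-1}}a_{\|w\|+\|y\|}\,(\varrho_{w0y}-\varrho_{w1y}).$$

The node scores $A_w$ depend only on the labels. The features hash them into $N$ buckets, much as in a count sketch (Charikar et al., 2002).

The proof then has two stages. Near the root, some features on each stretch of the path receive very low ranks, so the walk is repeatedly pushed off course. After a bounded number of such deviations, it reaches a subtree whose node scores are too small to affect the ranking appreciably. Inside that subtree the walk spreads over exponentially many leaves, whose noise averages out.

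The argument tolerates small perturbations of the Banzhaf value, which gives the following.

**Corollary 1.** *On the uniform tree with $N\le D^c$, the conclusions of Theorem 1 also hold for TreeGrad-Ranker with gradient ascent, provided $\gamma T\le\mathrm{poly}(D)$.*

We do not analyze its ADAM variant.

## 4 Path-Ranker

A good ranking can use the deviations that defeat probabilistic values. Path-Ranker lets the insertion walk leave the decision path only towards leaves labeled $1$. At the remaining nodes, it lets the deletion walk leave towards leaves labeled $0$.

> **Algorithm 1: Path-Ranker**
>
> 1. Set $m=\min\{D,\lfloor(N/D^2)^{1/4}\rfloor\}$ and $\mathrm{Top}=\mathrm{Bottom}=\emptyset$.
> 2. For $r=0,\dots,m-1$, let $v_r$ be the leaf $0^r10^{D-r-1}$, and let $P_r$ contain the features tested on the way from $0^r1$ to $v_r$.
>    - If $\varrho_{v_r}=1$, add $P_r$ to Top and $l_{0^r}$ to Bottom.
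>    - If $\varrho_{v_r}=0$, add $P_r$ to Bottom and $l_{0^r}$ to Top.
> 3. Rank Top first and Bottom last. If the two sets intersect, return any ranking.

**Theorem 2.** *Suppose $N/D^2\to\infty$. Given a stored noisy tree, Path-Ranker runs in $O(N)$ time, and its ranking satisfies $\mathrm{Ins}\to1$ and $\mathrm{Del}\to0$ in probability.*

For $D^2\ll N\le D^c$, the optimal score therefore tends to $1$. By Theorem 1, a probabilistic value scores at most $\max_vp_v-\min_vp_v+o(1)$, which is $o(1)$ on the uniform tree.

**Can the same be done for every tree?** It cannot, whether or not the method is linear.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Consider Boolean decision trees, not necessarily complete or using every feature, that satisfy $\mathbb E_{\mathbf x}\max_\pi\mathrm{Score}(\pi;f_{\mathbf x})\ge1-\varepsilon$ for uniform $\mathbf x$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time ranker has expected score at least $\varepsilon$ on all such trees. The expectation is over $\mathbf x$ and the ranker's coins.*

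Arenas et al. (2022) and Kozachinskiy (2023) prove hardness of probabilistic sufficient reasons at a worst-case instance. Our reduction adapts Kozachinskiy's idea of selecting clauses through bits that are guarded by a threshold. We make it work for almost all instances and for both curves.

## 5 An Optimal Peel-Ranker for Infinite Forests

**The infinite forest.** Let $f^{(1)},f^{(2)},\dots$ be independent uniform trees. For fixed $N$ and $D$, the central limit theorem shows that
$$\frac1{\sqrt M}\sum_{m=1}^M\big(2f^{(m)}_{\mathbf x}-1\big)$$
converges in distribution to a centered Gaussian game $G$ as $M\to\infty$. Individual paths can no longer be controlled in this limit, but gradients remain informative.

Peel-Ranker starts from the full feature set and removes features in batches, recomputing the gradient after each batch. This is recursive feature elimination (Guyon et al., 2002), which Carter et al. (2021) use with gradients to find explanations. Our contribution is the proof that it is optimal here.

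> **Algorithm 2: Peel-Ranker** (step $\alpha>0$, number of rounds $T$)
>
> 1. Set $b=\lfloor2\alpha N/D\rfloor$ and $S_0=[N]$. Split $[N]$ into two fixed halves $E_1$ and $E_2$.
> 2. For $j=0,\dots,T-1$, let $B_j$ contain the $b$ features of $S_j\cap E_1$ with the smallest entries of $\nabla\overline G(\mathbf 1_{S_j})$. Set $S_{j+1}=S_j\setminus B_j$.
> 3. Rank $B_0$ last, $B_1$ just before it, and so on, in random order within each batch.
> 4. Fill the top of the ranking in the same way, using $-G$ and $E_2$. Put the other features in between.

**Theorem 4.** *Let $\kappa=4\sqrt{N\log D/D^3}$. As $D\to\infty$ and $N/D\to\infty$, the infinite forest satisfies the following.*

1. *The optimum is $\mathbb E\max_\pi\mathrm{Score}(\pi;G)=(4+o(1))\kappa$.*
2. *For every $\varepsilon>0$, there are $\alpha$ and $T$, depending only on $\varepsilon$, for which Peel-Ranker has expected score at least $(4-\varepsilon-o(1))\kappa$. It uses $2T$ gradient evaluations.*
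3. *Every probabilistic value has expected score at most $(2+o(1))\kappa$, uniformly in $\omega$. The Shapley value has expected score $(2+o(1))\kappa$.*

**Why is a greedy method optimal?** Early removals have larger fluctuations and affect more points of the curve. Nothing is gained by sacrificing them for later removals. The same mechanism is known for generalized random energy models with decreasing variances (Bovier & Kurkova, 2004; Addario-Berry & Maillard, 2020). Our analysis of the algorithm uses Gaussian conditioning in the manner of Bolthausen (2014).

## 6 Conclusion

On uniform deep trees with $D^2\ll N\le\mathrm{poly}(D)$, probabilistic values obtain a vanishing fraction of the optimal score. On infinite forests of such trees, they obtain at most half asymptotically. Simple algorithms close both gaps, although no efficient algorithm can do so on all trees unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

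The results also bear on the metrics themselves. Theorem 2 gives a nearly perfect score to a tree with no signal at all. A high score can therefore reflect fidelity to the noise that a model has fitted. Useful convergence rates, rankings by absolute score, and greedily trained trees are outside our results.

## Appendix A: Missing Proofs

### A.1 Proof of Lemma 1

Let $\mathbf z=\mathbf 1_S$. The probability $q_S(v)$ is a product of $D$ factors $(1\pm z_l)/2$ over distinct features, with a minus sign for each one in $v$.

Suppose $l_w=i$ and $v$ is $w0y$ or $w1y$. Adding $i$ to $S$ changes $q_S(v)$ by $+\frac12$ or $-\frac12$, respectively, times the product of the other $D-1$ factors. Exactly $j=\|w\|+\|y\|$ of those factors have a minus sign.

The weights $\omega$ define an exchangeable distribution on subsets of $[N]\setminus i$. The expectation of the product therefore depends only on $j$, and we call it $2a_j$. The sequence is nonincreasing because $1-z_l\le1+z_l$. ∎

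### A.2 Proof of Theorem 1

Replacing every $\varrho_v$ by $1-\varrho_v$ and reversing the tie order exchanges the two ends of the ranking. It thus suffices to treat subsets of
$$S^*=S^+_{\lfloor(1-\varepsilon)N\rfloor}.$$
All estimates below are uniform in $\omega$ and $(p_v)$. We use three facts.

**(F1) Terms.** Call a summand $a(\varrho_{w0y}-\varrho_{w1y})$ of $A_w$ a *term*, with coefficient $a$. If $|w|\ge h$, the term is centered, is bounded by $a$, and has variance between $\eta a^2$ and $a^2$. Terms at nodes with the same feature involve disjoint leaves. They are therefore independent given the features.

**(F2) Anti-concentration.** Consider a sum of independent centered variables, each bounded by $a$, with total variance $\sigma^2$. By the Berry–Esseen theorem, it lies in any given interval of length $\ell$ with probability $O((\ell+a)/\sigma)$. This remains true after adding an independent variable.

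**(F3) Fresh features.** For a node $u$, let $\phi^u_i$ be the sum of $A_w$ over the nodes $w$ in the subtree of $u$ with $l_w=i$. Let $B_u$ contain the last $\lfloor\varepsilon N/2\rfloor$ features in the ranking induced by $\phi-\phi^u$.

Condition on all labels and on the features outside this subtree. This fixes $B_u$. Along any path down from $u$, each successive feature then lies in $B_u$ with conditional probability at least $(|B_u|-D)/N\ge\varepsilon/3$, for large $D$.

**Lemma 2.** *For every $\delta>0$ there is an integer $g=g(\varepsilon,\delta)$ with the following property. For each fixed word $u$ with $|u|\ge h$, the features $l_u,l_{u0},\dots,l_{u0^{g-1}}$ all lie in $S^*$ with probability at most $\delta+o(1)$.*

*Proof.* Write $w_r=u0^r$ and $i_r=l_{w_r}$, and let $R=\{r<g:A_{w_r}\le0\}$.

*Step 1: $R$ is large.* Let $\mathcal G_r$ be generated by the labels below $w_r$. By Lemma 1, $A_{w_r}=V_r-V_r'$, where $V_r$ is $\mathcal G_{r+1}$-measurable. The variable $V_r'$ is independent of $\mathcal G_{r+1}$ and has the same law as $V_r$. Hence
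$$U_r=\Pr(A_{w_r}\le0\mid\mathcal G_{r+1})\quad\text{satisfies}\quad \Pr(U_r\le t)\le t .$$
By Markov's inequality, at least half of the $U_r$ exceed $g^{-1/4}$, except with probability $2g^{-1/4}$.

The variables $\mathbf 1[r\in R]-U_r$ are reverse martingale differences of variance at most $\frac14$. Chebyshev's inequality now gives
$$\Pr\big(|R|<g^{3/4}/4\big)\le6g^{-1/4}.\tag{1}$$

*Step 2: the features $i_r$ with $r\in R$ score low within the subtree.* Put
$$n=D-|u|,\qquad b_j=a_{\|u\|+j},\qquad s^2=\sum_{j\ge1}\binom{n-1}jb_j^2,\qquad\theta=(D/N)^{1/4}.$$
Say that the term indexed by the node $uw'$ and the word $y$ has *order* $j=\|w'\|+\|y\|$. Its coefficient is $b_j$. Each of the $n$ levels of the subtree has $\binom{n-1}j$ terms of order $j$. Terms of order zero occur only on the path $u0\cdots0$.

We claim that, with high probability, all but $o(N)$ features $i$ satisfy
$$\phi_i^u-\phi^u_{i_r}\ge\theta s\quad\text{for every }r\in R.\tag{2}$$
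If $s=0$, then $\phi^u_{i_r}=A_{w_r}\le0$, while $\phi_i^u=0$ for every feature off the path. The claim follows in this case, so assume $s>0$.

- By (F1), the sum of $(\phi_i^u)^2$ over features off the path has expectation at most $ns^2$. The expected number of these features with $|\phi_i^u|>\theta s$ is at most $n/\theta^2\le\theta^2N=o(N)$.

- The difference $\phi^u_{i_r}-A_{w_r}$ comes from nodes off the path. Each of them carries $i_r$ with probability at most $1/(N-D)$. By (F1), the difference has second moment at most $ns^2/(N-D)=O(\theta^4s^2)$. With high probability, it is at most $\theta s$ for every $r<g$.

- Pascal's rule and the monotonicity of $b_j$ give, for $m\ge2$,
$$\sum_{j\ge1}\binom mjb_j^2\le3\sum_{j\ge1}\binom{m-1}jb_j^2 .$$
The terms of positive order in $A_{w_r}$ therefore have total variance at least $\eta3^{-g}s^2$. Each is bounded by $b_1\le s/\sqrt{n-1}$. By (F2), with high probability $|A_{w_r}|>3\theta s$ for every $r<g$.

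The last two points give $\phi^u_{i_r}\le-2\theta s$ for $r\in R$. Together with the first point, this proves (2).

*Step 3: one of these features scores low overall.* The set $R$ depends only on the labels. By (F3), some $r\in R$ has $i_r\in B_u$, except with conditional probability $(1-\varepsilon/3)^{|R|}$.

For such an $r$, take any $i\notin B_u$ that satisfies (2). It precedes $i_r$ under $\phi-\phi^u$, and $\phi_i^u\ge\phi^u_{i_r}$. So it also precedes $i_r$ under $\phi$, including when there is a tie. There are $(1-\varepsilon/2-o(1))N$ such features, and hence $i_r\notin S^*$.

By (1), it suffices to choose $g$ with $6g^{-1/4}+(1-\varepsilon/3)^{g^{3/4}/4}\le\delta$. ∎

Now fix an integer $J>2c+8$ and let $d=\lfloor\sqrt D\rfloor$. Call a node $u$ *remote* if $|u|=d$ and $J\le\|u\|\le d-J$.

**Lemma 3.** *With high probability, $B_u\cap S^*=\emptyset$ for every remote $u$.*

*Proof.* Terms below remote nodes have coefficients $a_j$ with $J\le j\le D-1-J$. Let $j^*$ maximize $\binom{D-1}ja_j^2$ over this range, and denote the maximum by $s^2$. If $s=0$, then $\phi^u=0$ for all remote $u$, and the claim is immediate. Assume $s>0$.

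*Remote subtrees contribute little.* The $\binom d{\|u\|}$ nodes of depth $d$ with $\|u\|$ ones have identical lists of coefficients below them. There are at most $D$ levels and at most $D$ values of $j$. The squared coefficients below a remote $u$ therefore sum to at most $D^2s^2/\binom dJ$.

By (F1), Hoeffding's inequality and a union bound, every remote $u$ satisfies
$$\|\phi^u\|_\infty\le\Delta:=D^2s\binom dJ^{-1/2}=\Theta(D^{2-J/4})\,s,\tag{3}$$
except with probability $2^{d+1}Ne^{-D^2/2}$.

*The scores are spread out.* Fix $i\ne i'$. Consider the $m=\binom{D-1}{j^*}$ nodes of depth $D-1$ with $j^*$ ones. Since $J>c$, we have $m/N\to\infty$.

The expected fraction of these nodes with an ancestor carrying $i$ or $i'$ is at most $2D/N$. Given the features above them, the other nodes carry $i$ independently, each with probability at least $1/N$. With high probability, at least $m/(4N)$ of the nodes $w$ therefore carry $i$ and have no ancestor carrying $i'$.

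For each such $w$, the label $\varrho_{w0}$ has coefficient exactly $a_{j^*}$ in $\phi_i-\phi_{i'}$. Condition on the features and on all other labels, and apply (F2). Since $a_{j^*}\sqrt m=s$, we obtain
$$\Pr(|\phi_i-\phi_{i'}|\le4\Delta)\le o(1)+O\big(\sqrt N\,\Delta/s+\sqrt{N/m}\big)=o(1),$$
where the last step uses $J>2c+8$. The expected number of such close pairs is $o(N^2)$. With high probability, no interval of length $4\Delta$ contains $\varepsilon N/2$ scores.

*Conclusion.* Suppose $i\in B_u\cap S^*$. At least $\varepsilon N/2$ features $i'$ lie outside both $S^*$ and $B_u$. Each has $\phi_{i'}\le\phi_i$ because $i'\notin S^*$. By (3), each also has $\phi_{i'}\ge\phi_i-2\Delta$ because $i'\notin B_u$. This contradicts the preceding paragraph. ∎

Let $q_{u,S}$ be the leaf distribution of the $S$-walk started at $u$.

**Lemma 4.** *With high probability, every remote $u$ and every $S$ disjoint from $B_u$ satisfy*
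$$\Big|\sum_vq_{u,S}(v)(\varrho_v-p_v)\Big|\le e^{-\Omega(D)}.$$

*Proof.* For a leaf $v$ below $u$, count the steps from $u$ to $v$ that append a one or test a feature of $B_u$. Call this number $t(v)$. Then $q_{u,S}(v)\le2^{-t(v)}$ for every $S$ disjoint from $B_u$.

Fix $m$ with $2^{-m}\le\varepsilon/12$. By (F3) and the binomial theorem,
$$\mathbb E\sum_v2^{-mt(v)}\le\big(1-\varepsilon/3+2\cdot2^{-m}\big)^{D-d}\le(1-\varepsilon/6)^{D-d}.$$
There are only $2^d=e^{o(D)}$ nodes $u$. By Markov's inequality, with high probability all the pairs $(u,S)$ in the statement satisfy
$$\|q_{u,S}\|_2^2\le\max_vq_{u,S}(v)\le e^{-\Omega(D)}.$$

Separately, condition on the features and apply Hoeffding's inequality to the labels. For all nodes $u$ of depth $d$ and all $S\subseteq[N]$, the sum in the statement is at most $N\|q_{u,S}\|_2$ in absolute value, except with probability $2^{N+d+1}e^{-2N^2}$. Intersecting the two events and using $N\le D^c$ proves the lemma. ∎

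*Completing the proof.* Fix $\delta>0$, and choose $m$ with $\Pr(\mathrm{Bin}(m,\frac12)<J)\le\delta$. Define the constants
$$H_0=h,\qquad H_{t+1}=H_t+g\big(\varepsilon,\ \delta/(m2^{H_t})\big).$$
Apply Lemma 2 to every word of length $H_t$, for every $t<m$. With probability at least $1-\delta-o(1)$, each of the corresponding stretches contains a feature outside $S^*$, and the events of Lemmas 3 and 4 hold.

Fix such a tree and any $S\subseteq S^*$. Whatever its past, the $S$-walk appends a one between depths $H_t$ and $H_{t+1}$ with probability at least $\frac12$. Also, each step appends a zero with probability at least $\frac12$. Since $d\ge H_m$ for large $D$, the node of the walk at depth $d$ is remote with probability at least $1-\delta-o(1)$.

Lemmas 3 and 4 then give $|f_{\mathbf x}(S)-f^*_{\mathbf x}(S)|\le\delta+o(1)$. As $\delta$ is arbitrary, the first claim follows.

The sets with more than $(1-\varepsilon)N$ features contribute at most $\varepsilon+1/N$ to the difference in each metric. As $\varepsilon$ is arbitrary, the other claims follow. ∎

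### A.3 Proof of Corollary 1

Let $\phi=\mathbf g(\frac12\mathbf 1)$, which is the Banzhaf value, and let $\sigma=(5/8)^{D/2}$. In this case
$$a_j=\tfrac12(3/4)^{D-1}3^{-j},\qquad\sum_j\binom{D-1}ja_j^2=\Theta(\sigma^2).$$
By (F1), $\mathbb E\|\phi\|_2^2=O(D\sigma^2)$. So $\|\phi\|_\infty\le D\sigma$ with high probability.

The third partial derivatives of $\overline f_{\mathbf x}$ are bounded by $4$ on the cube. The linear Taylor terms cancel in $\mathbf g$, which gives
$$\|\mathbf g(\mathbf z)-\phi\|_\infty\le2\|\mathbf z-\tfrac12\mathbf 1\|_1^2 .$$
As long as all earlier gradients have entries at most $2D\sigma$ in absolute value, the right side is at most $8(N\gamma TD\sigma)^2$. For large $D$, this is at most $D\sigma$. By induction the bound holds at every step, and so
$$\|\boldsymbol\zeta-\phi\|_\infty\le\mathrm{poly}(D)\,\sigma^2 .$$

For the Banzhaf value, both the margin $\theta s$ in (2) and the quantity $\Delta$ in (3) are at least $\sigma/\mathrm{poly}(D)$. They therefore exceed $2\|\boldsymbol\zeta-\phi\|_\infty$.

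Now define $S^*$ from $\boldsymbol\zeta$, and keep $B_u$ as before. Step 3 of Lemma 2 still applies, because there $\phi_i-\phi_{i_r}\ge\theta s$. At the end of Lemma 3, the scores $\phi_{i'}$ lie in $[\phi_i-2\Delta,\phi_i+2\Delta]$, which gives the same contradiction. The rest of the proof is unchanged. ∎

### A.4 Proof of Theorem 2

The algorithm reads at most $mD=o(N)$ internal nodes, which gives the running time. Two distinct nodes carry the same feature with probability at most $1/(N-D)$. Hence Top and Bottom are disjoint, except with probability $(mD)^2/(N-D)=o(1)$.

Let $m_1$ and $m_0$ count the leaves $v_r$ labeled $1$ and $0$. Their labels are independent, and each takes either value with probability at least $\eta$. Since $m\to\infty$, both counts tend to infinity in probability.

Suppose $S$ contains Top and avoids Bottom. At a node $0^r$ with $\varrho_{v_r}=0$, the $S$-walk continues along the decision path. At a node $0^r$ with $\varrho_{v_r}=1$, it leaves the path with probability $\frac12$. It then reaches $v_r$, because $P_r\subseteq S$. Thus $f_{\mathbf x}(S)\ge1-2^{-m_1}$.

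In the same way, $f_{\mathbf x}(S)\le2^{-m_0}$ whenever $S$ contains Bottom and avoids Top. All but at most $mD$ of the sets $S_k^+$ are of the first kind, and all but at most $mD$ of the sets $S_k^-$ are of the second. Therefore
$$\mathrm{Ins}\ge1-2^{-m_1}-mD/N,\qquad\mathrm{Del}\le2^{-m_0}+mD/N.\qquad∎$$

### A.5 Proof of Theorem 3

By the PCP theorem (Arora et al., 1998), there is a constant $\beta>0$ for which the following problem is NP-hard. Given a 3-CNF formula on $n$ variables, decide whether it is satisfiable or every assignment violates at least a $\beta$ fraction of its clauses.

Let $\delta=\varepsilon/10$. Choose an integer $t$ and an odd integer $q$ with
$$(1-\beta)^t\le\delta,\qquad 3t\Pr\big(\mathrm{Bin}(q,\tfrac34)<q/2\big)\le\delta .$$

**The tree.** There are $r=\lceil20\log_2n\rceil$ selector features. Each variable has a block of $q$ features, which is decoded by majority. Add unused features until $r+nq\le\delta N$. For every $y\in\{0,1\}^r$, draw $t$ independent uniform clauses.

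The tree first reads the selector $y$, and outputs $0$ if $y$ has fewer than $0.7r$ ones. Otherwise it reads the blocks of the variables in the $t$ clauses of $y$, and outputs $1$ exactly when all these clauses are satisfied. It has at most $2^{r+3tq}=\mathrm{poly}(n)$ leaves.

**Satisfiable formulas.** Form a target string with ones on the selector and a satisfying assignment repeated on the blocks. Among these $r+nq$ features, let $A$ contain those on which $\mathbf x$ agrees with the target, and let $B$ contain the others. Rank $A$ first and $B$ last.

For uniform $\mathbf x$, revealing $A$ produces independent bits that agree with the target with probability $\frac34$. Revealing $B$ produces agreement with probability $\frac14$. Hence
$$\mathbb Ef_{\mathbf x}(A)\ge1-\delta-o(1),\qquad\mathbb Ef_{\mathbf x}(B)=o(1).$$
The two curves equal $f_{\mathbf x}(A)$ and $f_{\mathbf x}(B)$ at all but $\delta N$ positions. The expected score is thus at least $1-3\delta-o(1)\ge1-\varepsilon$.

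**Formulas far from satisfiable.** Fix an assignment and a subcube of $\{0,1\}^r$ of dimension at least $0.1r$. The subcube has at least $n^2$ points. By Hoeffding's inequality, the assignment satisfies the clauses of more than a $2\delta$ fraction of them with probability at most $e^{-2\delta^2n^2}$. There are at most $2^n3^r$ such pairs, so with high probability this happens for none.

With probability $1-o(1)$, the selector of $\mathbf x$ has at most $0.6r$ ones. For such an $\mathbf x$, consider any $S$.

- If $S$ hides fewer than $0.1r$ selector features, the threshold cannot be reached, so $f_{\mathbf x}(S)=0$.
- Otherwise the selector is uniform on a subcube of dimension at least $0.1r$, independently of the decoded assignment. So $f_{\mathbf x}(S)\le2\delta$.

Every ranker therefore has expected score at most $2\delta+o(1)$.

Scores can be evaluated in polynomial time. A ranker as in the theorem has expected score at least $10\delta$ in the satisfiable case. Running it on $O(\delta^{-2})$ random instances would decide the gap problem with bounded error. ∎

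### A.6 Proof of Theorem 4

**The covariance.** Let $P$ be a uniform $D$-subset of $[N]$, and let $\mathbf W$ keep each element of $P$ independently with probability $\frac12$. The features on any fixed path form a uniform tuple of distinct features. With $\mathbf z=\mathbf 1_S$ and $\mathbf z'=\mathbf 1_{S'}$, this gives
$$\mathbb E\,G(S)G(S')=\mathbb E\sum_vq_S(v)q_{S'}(v)=\mathbb E\prod_{i\in P}\frac{1+z_iz_i'}2=\Pr(\mathbf W\subseteq S\cap S').$$
We may therefore write
$$G(S)=\sum_{W\subseteq S}g_W,\qquad g_W\sim\mathcal N\big(0,\Pr(\mathbf W=W)\big)\ \text{independent}.$$

Let $\lambda=D/2$, so that $\kappa=(1+o(1))\sqrt{2N\log\lambda}\,\lambda^{-3/2}$. For a set $R$ of size $k$ and a feature $i\notin R$, put
$$u=\lambda k/N,\qquad\nu(k)=\Pr(\mathbf W\cap R=\emptyset),\qquad\mu(k)=\Pr(i\in\mathbf W,\ \mathbf W\cap R=\emptyset).$$
Given $|\mathbf W|=d$, the set $\mathbf W$ avoids $R$ with probability at most $(1-k/N)^d$. Averaging over $d$ gives $\nu(k)\le e^{-u}$ for all $k$.

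For bounded $u$, this conditional probability equals $e^{-ud/\lambda}+o(1)$, because $d=o(N)$. The same holds if we also condition on $i\in\mathbf W$ and on one further feature being absent. Since $|\mathbf W|/\lambda\le2$ and $|\mathbf W|/\lambda\to1$ in probability, uniformly for bounded $u$ we have
$$\nu(k)=e^{-u}+o(1),\qquad\mu(k)=\frac\lambda N\big(e^{-u}+o(1)\big).\tag{4}$$

We repeatedly use that the maximum of $m$ centered Gaussians of variance $\sigma^2$ has expectation at most $\sigma\sqrt{2\log m}$.

**Truncation.** Fix $\alpha$ and $T$ with $U=\alpha T\ge2$, and let $K=Tb$. Let $R_k$ be the last $k$ features of $\pi$. Then $\mathrm{Ins}(\pi;G)=\frac1N\sum_{k<N}G([N]\setminus R_k)$. Define
$$I(\pi)=\frac1N\sum_{k<K}G([N]\setminus R_k).$$
For $k\ge K$ we have $\log\big(2\binom Nk\big)\le k\log(2e\lambda)$. Hence
$$\mathbb E\max_\pi|\mathrm{Ins}(\pi;G)-I(\pi)|\le\frac1N\sum_{k\ge K}\sqrt{2ke^{-u}\log(2e\lambda)}=\Big(\int_U^\infty\!\sqrt u\,e^{-u/2}\,du+o(1)\Big)\kappa.\tag{5}$$
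The integral vanishes as $U\to\infty$.

Moreover, $-\mathrm{Del}(\pi;G)$ is the insertion metric of the reversed ranking on $-G$, which has the same law as $G$. It therefore suffices to estimate $I$ and double the result.

**Upper bound for all rankings.** Fix $r\in\{0,\dots,b-1\}$. For $0\le j<T$, let
$$X_j=G([N]\setminus R_{r+jb}),\qquad\nu_j=\nu(r+jb),$$
and set $X_{-1}=G([N])$ and $\nu_{-1}=1$.

For a fixed ranking, $\mathrm{Cov}(X_j,X_l)=\nu_{\max(j,l)}$. Thus $X_j/\nu_j$ has independent increments, with variances $1/\nu_j-1/\nu_{j-1}$. Let $\xi_j$ be the standardized increments, with $\xi_0=0$ if $r=0$. Then
$$\sum_{j=0}^{T-1}X_j=G([N])\sum_{j=0}^{T-1}\nu_j+\sum_{l=0}^{T-1}c_l\xi_l,\qquad c_l=\Big(\frac1{\nu_l}-\frac1{\nu_{l-1}}\Big)^{1/2}\sum_{j=l}^{T-1}\nu_j .$$
The first summand is centered and does not depend on $\pi$.

Write $C_\alpha=(1-e^{-\alpha})^{-1/2}$. By (4), $c_0\le C_\alpha+o(1)$, and for $l\ge1$,
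$$c_l=C_\alpha\,e^{-(\lambda r/N+l\alpha)/2}\big(1-e^{-\alpha(T-l)}\big)+o(1).$$
In particular, $c_1\ge\dots\ge c_{T-1}\ge c_T:=0$ for large $D$.

Let $\Lambda=\log\binom Nb\le(1+o(1))\,b\log\lambda$. The variables $\xi_0,\dots,\xi_j$ depend on the ranking through at most $e^{(j+1)\Lambda}$ choices of sets. Hence
$$\mathbb E\max_\pi\xi_0\le\sqrt{2\Lambda},\qquad\mathbb E\max_\pi(\xi_1+\dots+\xi_j)\le(j+1)\sqrt{2\Lambda}.$$
Summation by parts gives $\sum_{l\ge1}c_l\xi_l=\sum_{j\ge1}(c_j-c_{j+1})(\xi_1+\dots+\xi_j)$, and all the weights are nonnegative. Therefore
$$\mathbb E\max_\pi\sum_jX_j\le\sqrt{2\Lambda}\,\Big(c_0+c_1+\sum_{l\ge1}c_l\Big)\le\sqrt{2\Lambda}\,\Big(C_\alpha\Big(2+\frac2\alpha\Big)+o(1)\Big).$$
Summing over $r$ and dividing by $N$ yields
$$\mathbb E\max_\pi I(\pi)\le\big(\sqrt\alpha\,C_\alpha(2+2\alpha)+o(1)\big)\kappa.\tag{6}$$
The constant in (6) tends to $2$ as $\alpha\to0$.

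**Gaussian conditioning.** For a fixed set $S$, let $\Pi_S$ restrict a vector to $S$ and subtract its average on $S$. Define
$$y^S=\Pi_S\nabla\overline G(\mathbf 1_S),\qquad m_S=\mu(N-|S|+1).$$
For $i\in S$, we have $\nabla_i\overline G(\mathbf 1_S)=\sum_{i\in W\subseteq S}g_W$. Thus $\mathrm{Var}(y_i^S-y^S_{i'})=2m_S$ for distinct $i,i'\in S$. By exchangeability, $y^S$ has the law of $\sqrt{m_S}\,\Pi_S\boldsymbol\xi$, where $\boldsymbol\xi$ is a standard Gaussian vector.

Let $\mathcal F(S)$ be generated by three families:

- the variables $g_W$ with $W\not\subseteq S$;
- the sums $\sum_{W\subseteq S,\,|W|=d}g_W$, for all $d$;
- the vector $y^S$.

These families are mutually independent. The first uses different variables from the other two, and the last two are uncorrelated by symmetry. Also, $\mathcal F(S)$ grows as $S$ shrinks.

For $S'\subsetneq S$, Gaussian regression gives
$$\mathbb E[G(S')\mid\mathcal F(S)]=\Psi_{|S'|}+\frac{\mu(N-|S'|)}{m_S}\sum_{i\in S'}y_i^S,\tag{7}$$
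where $\Psi_{|S'|}$ is $\mathcal F(S)$-measurable and depends on $S'$ only through its size. Indeed, $\mathrm{Cov}(G(S'),y_i^S-y_{i'}^S)$ equals $\mu(N-|S'|)$ when $i\in S'$ and $i'\in S\setminus S'$. It is zero when both features lie on the same side.

Similarly, for distinct $i,i'\in S'$ and any $l\in S$,
$$\mathrm{Cov}\big(y^{S'}_i-y^{S'}_{i'},\ y^S_l\big)=m_{S'}(\mathbf 1[l=i]-\mathbf 1[l=i']),$$
and $y^{S'}$ is uncorrelated with the other two families. Given $\mathcal F(S)$, the vector $y^{S'}$ therefore has the law of
$$\Pi_{S'}\Big(\frac{m_{S'}}{m_S}\,y^S+\sqrt{m_{S'}-m_{S'}^2/m_S}\ \boldsymbol\xi\Big),\tag{8}$$
with a fresh standard Gaussian vector $\boldsymbol\xi$.

The event that Peel-Ranker produces a given chain $S_0,\dots,S_{j+1}$ belongs to $\mathcal F(S_j)$. Consequently, (7) and (8) also hold along its random chain.

**The gain in one round.** Let $Z_j=-\sum_{i\in B_j}y_i^{S_j}$ and $m_j=\mu(jb+1)$. By (8), we can realize the process as $y^{S_j}=\Pi_{S_j}Y^j$. Here the sequences $(Y_i^j)_j$, for $i\in[N]$, are i.i.d. Gaussian Markov chains with $\mathrm{Var}(Y_i^j)=m_j$.

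For $i\in B_j$, the value $Y^j_i$ is at most the $K$-th smallest entry of $Y^j$ on $E_1$. The average of $Y^j$ on $S_j$ has expected absolute value $O(\sqrt{m_j})$, by Cauchy–Schwarz.

The $K$-th smallest of at least $\lfloor N/2\rfloor$ independent standard Gaussians has expectation at most
$$-(1-o(1))\sqrt{2\log\lambda}.\tag{9}$$
To see this, fix $\delta\in(0,1)$. The number of values below $-(1-\delta)\sqrt{2\log\lambda}$ is binomial with mean $N\lambda^{-(1-\delta)^2+o(1)}\gg K$. It thus exceeds $K$ with high probability. The positive part of the order statistic is at most twice the root mean square of the sample, so the exceptional event contributes $o(1)$.

Combining these observations with (4),
$$\mathbb EZ_j\ge(1-o(1))\,b\sqrt{2m_j\log\lambda}=(1-o(1))\,\alpha e^{-j\alpha/2}\lambda\kappa.\tag{10}$$

**Summing the gains.** Let $\pi^j$ place $B_0,\dots,B_{j-1}$ as Peel-Ranker does, and order $S_j$ uniformly at random. Then $\mathbb EI(\pi^0)=0$, and $\mathbb EI(\pi^T)$ is the expected value of $I$ for Peel-Ranker.

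Compare $\pi^{j+1}$ with $\pi^j$. The summands with $k\le jb$ have equal expectations. For $k>jb$, apply (7) with $S=S_j$ and $S'=[N]\setminus R_k$. The terms $\Psi$ cancel. The conditional mean of $\sum_{i\in S'}y_i^{S_j}$ is:

- zero under $\pi^j$;
- a nonnegative multiple of $Z_j$ under $\pi^{j+1}$, if $k<(j+1)b$;
- $\frac{N-k}{N-(j+1)b}Z_j=(1-o(1))Z_j$ under $\pi^{j+1}$, if $(j+1)b\le k<K$.

By (4) and (10),
$$\mathbb EI(\pi^{j+1})-\mathbb EI(\pi^j)\ge\Big(\alpha e^{-j\alpha/2}\big(e^{-\alpha}-e^{j\alpha-U}\big)-o(1)\Big)\kappa .$$
As $\alpha\to0$ with $U$ fixed, the sum of these constants over $j<T$ tends to
$$\int_0^Ue^{-u/2}(1-e^{u-U})\,du=2(1-e^{-U/2})^2 .$$
This tends to $2$ as $U\to\infty$. Together with (5) and (6), it proves claims 1 and 2.

**Probabilistic values.** By linearity and symmetry, $\phi_i=\sum_{W\ni i}\tau_{|W|}g_W$, where $\tau_d\ge0$ and $\tau_1=1$. The ranking is a function of $y=\Pi_{[N]}\phi$. This vector has the law of $s\,\Pi_{[N]}\boldsymbol\xi$, where
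$$s^2=\mathbb E\big[\tau_{|\mathbf W|}^2;\ i\in\mathbf W,\ i'\notin\mathbf W\big]>0 .$$

Take $R$ of size $k\ge1$, with $i\notin R$ and $i'\in R$. Let $\rho_k(d)$ be the probability that $\mathbf W$ avoids $R$, given that $|\mathbf W|=d$, $i\in\mathbf W$ and $i'\notin\mathbf W$. As in (7),
$$\mathbb E[G([N]\setminus R)\mid y]=-\frac{\beta_k}{s^2}\sum_{l\in R}y_l,\qquad\beta_k=\mathbb E\big[\tau_{|\mathbf W|}\,\rho_k(|\mathbf W|);\ i\in\mathbf W,\ i'\notin\mathbf W\big].$$
For $k<K$, we have $\rho_k(d)=e^{-ud/\lambda}+o(1)$. Cauchy–Schwarz then gives, uniformly in $\omega$,
$$0\le\frac{\beta_k}s\le\sqrt{\lambda/N}\,\big(e^{-u}+o(1)\big).\tag{11}$$

The expectation of $-\sum_{l\in R_k}y_l/s$ equals the expected sum of the $k$ largest of $N$ independent standard Gaussians. This is at most $k\sqrt{2\log(eN/k)}$. Summing over $k<K$,
$$\mathbb EI(\pi)\le\Big(\int_0^Uue^{-u}\,du+o(1)\Big)\kappa.\tag{12}$$

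For the Shapley value, $\tau_d=1/d$. Then $s^2=(1+o(1))/(\lambda N)$ and $\beta_k=(e^{-u}+o(1))/N$, so (11) is asymptotically an equality. By (9), so is (12).

Finally, let $U\to\infty$ and use (5). Since $\int_0^\infty ue^{-u}\,du=1$, claim 3 follows. ∎
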